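# Limits of Zero-Mean Gradient Noise for Location Privacy in Federated Radio Map Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who help build a radio map can disguise their gradients with zero-mean noise whose energy is at most $\mu$ times that of the gradient. Tian, Chen, Chen and Kam shape such noise to mislead a centroid-based adversary. This work bounds what any shaping can achieve over $T$ rounds. The noise may depend on the location, the data and the history, provided that its conditional mean is zero. The server sees individual uploads, knows the mean channel gains, and holds an old survey with any fixed positive correlation to the independent Gaussian shadowing at $K$ candidate sites.

If the gradient is driven by shadowing in $r$ effective directions, one explicit attack finds the user's site with error probability at most $(\mu/(1+\mu))^T+O(\ln(KTr)/r)$. Uploading zero at random attains the leading term for large $K$, and an idealized instance shows that a correction of order $(\ln K)/r$ is necessary. For large $r$ and $T$, symmetric noise, including every Gaussian allocation, needs a budget that is $\Omega(r/\ln(KTr))$ times larger.

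For a repeated broadcast, we also bound the differential privacy parameters without any survey or statistical assumption. With 200 linearly independent links, $\mu=50$ and $T=200$, every such mechanism has $\delta\ge0.94$ at $\epsilon=10$.

## I. Introduction

A radio map predicts channel gain from position, so the measurements that train it are tied to the whereabouts of the people who collect them. Federated learning keeps these measurements on the device, but the uploaded gradients still depend on where they were taken [1], [2].

Tian, Chen, Chen and Kam [1] add zero-mean noise whose energy is at most $\mu$ times that of the clipped gradient. Their convergence bound depends on the budget $\mu$ and not on how it is spent. They use this freedom to tilt the variance of Gaussian noise across the map, which raises the error of a weighted centroid localization (WCL) adversary from 30 m to over 180 m. A sequel learns the noise allocation for a neural radio map [3].

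However, these designs are evaluated against particular attacks, whereas location privacy is determined by the best attack [4]. A network operator can combine all rounds of training. It can also compare them with an earlier survey of the area, as in fingerprint localization [5].

*How much location privacy can a budget $\mu$ buy over $T$ rounds, if the noise is designed in the best possible way?* Known optimality results for unbiased private estimation concern a single release, under pure differential privacy (DP) or with small $\delta$ [6]–[8]. The closest results to ours also concern a single release. Safaryan, Shulgin and Richtárik [9] show that an unbiased $b$-bit compressor on $\mathbb R^d$ with relative variance $\mu$ satisfies $\frac{\mu}{1+\mu}4^{b/d}\ge1$. Kamath et al. [10] prove a trade-off among bias, accuracy and privacy, and build unbiased estimators from the "name-and-shame" mechanism, which reveals a record with small probability. Bounds for one release cannot simply be multiplied across rounds. The same measurements are reused, the gradient changes with the broadcast, and the user can adapt to what has already leaked.

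In this paper, we answer the question for high-dimensional gradients. The best strategy, to leading order, is to upload zero with probability $\mu/(1+\mu)$ and a rescaled, noise-free gradient otherwise. This mechanism is a form of name-and-shame. Related all-or-nothing strategies appear in location obfuscation [11] and in jamming under an average power constraint [12]. Our contribution is the multi-round converse, whose attack builds on correlation-based tracing [13].

The main results are as follows.

- For an adversary with a correlated survey and gradients of stable rank $r$, we bound the localization error under every conditionally zero-mean mechanism. Clipping and adaptive broadcasts are allowed. When shadowing drives the gradient, random silence meets the bound up to $O(\ln(KTr)/r)$.
- In the same setting, symmetric noise protects the user for only $O(1+\mu\ln(KTr)/r)$ rounds, whereas silence lasts for order $\mu$ rounds. This covers the scheme of [1] and every other choice of Gaussian covariance.
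- For a repeated broadcast, we give a lower bound on $\delta$ with explicit constants that needs only a rank condition.
- For an idealized instance with $\ln K$ proportional to $r$, we find the exact limiting error probability. It is attained by Gaussian noise followed by silence.

*Notation.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The stable rank of $\mathbf A$ is $\|\mathbf A\|_F^2/\|\mathbf A\|^2$. Throughout, $\mu>0$ and $q_0=\mu/(1+\mu)$.

## II. System Model

### A. Radio Map and Local Gradients

We use the virtual obstacle model of [1]. The area has $M$ cells with obstacle heights $\mathbf h$. A link $\mathbf p$ passes over the cells $\mathcal B(\mathbf p)$ at heights $z_m$, and its gain is
$$\gamma(\mathbf p;\mathbf h)=\gamma_0(\mathbf p)S+\gamma_1(\mathbf p)(1-S),\qquad S=\prod_{m\in\mathcal B(\mathbf p)}\psi(z_m-h_m).$$
Here $\psi$ is the logistic function, and $\gamma_0,\gamma_1$ are the gains with and without line of sight.

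One user occupies a random site $U$ among $K\ge2$ candidates and measures $J$ links. In units of the shadowing standard deviation, the measurements at site $v$ are
$$\mathbf y_v=\mathbf m_v+\boldsymbol\xi_v,\qquad \boldsymbol\xi_v\sim\mathcal N(\mathbf 0,\mathbf I_J),$$
where the $\boldsymbol\xi_v$ are independent of each other and of $U$.

Let $\boldsymbol\gamma_{v,t}$ be the gains predicted at site $v$ by the broadcast of round $t$. The gradient of the least-squares loss is
$$\mathbf g_{v,t}=\mathbf A_{v,t}(\mathbf y_v-\boldsymbol\gamma_{v,t})=\mathbf b_{v,t}+\mathbf A_{v,t}\boldsymbol\xi_v .\tag{1}$$
The entry $(m,j)$ of $\mathbf A_{v,t}$ is $\frac2J(\gamma_0-\gamma_1)S\,\psi(h_m-z_m)$ if link $j$ passes over cell $m$, and zero otherwise. The vector $\mathbf b_{v,t}$ is due to model mismatch. Our proofs use only the form (1), so the path loss parameters can be appended to $\mathbf h$.

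### B. Mechanisms under a Noise Budget

The user clips $\mathbf g_t=\mathbf g_{U,t}$ to $\bar{\mathbf g}_t=\mathbf g_t\min\{1,C/\|\mathbf g_t\|\}$, where $C\in(0,\infty]$, and uploads $\tilde{\mathbf g}_t=\bar{\mathbf g}_t+\mathbf n_t$. Let $\mathcal F_t$ consist of $U$, $\mathbf y_U$, the broadcasts up to round $t$, and the uploads before round $t$.

**Definition 1** (Admissible Mechanism). A mechanism draws $\mathbf n_t$ from a law that depends arbitrarily on $\mathcal F_t$. It is *admissible* if, for every input and history,
$$\mathbb E\{\mathbf n_t\mid\mathcal F_t\}=\mathbf 0,\qquad \mathbb E\{\|\mathbf n_t\|^2\mid\mathcal F_t\}\le\mu\|\bar{\mathbf g}_t\|^2.\tag{2}$$
It is *symmetric* if $\mathbf n_t$ and $-\mathbf n_t$ also have the same conditional law.

Condition (2) is the budget of [1], imposed in each round given the past. The geometry-aligned scheme is admissible and symmetric for all parameter choices. A scheme that reuses one nonzero noise sample in every round is generally not admissible.

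### C. The Adversary

The server sees the broadcasts and this user's uploads, which together form the *transcript*. It knows the means $\mathbf m_v$ and holds a survey
$$\boldsymbol\zeta_v=\varrho\,\boldsymbol\xi_v+\sqrt{1-\varrho^2}\,\boldsymbol\xi'_v,\qquad v=1,\dots,K,$$
where $\varrho\in(0,1]$ and the $\boldsymbol\xi'_v$ are fresh standard Gaussian vectors. A small $\varrho$ models an outdated survey.

Each broadcast may be any function of the user's earlier uploads and of outside randomness, which includes the other users' data. The outside randomness is assumed independent of $U$, of all $\boldsymbol\xi_v,\boldsymbol\xi_v'$, and of the user's coins.

We measure privacy by the probability $P_{\rm e}$ of naming the wrong site and, as in [1], by the mean squared error (MSE) of the estimated position. Let $\mathrm{MSE}_0$ be the MSE of the prior mean, and let $L_0$ be the diameter of the set of sites.

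## III. Position Privacy Leakage under Arbitrary Zero-Mean Noise

In this section, we construct one attack and analyze it against all admissible mechanisms.

### A. Spread of Local Gradients

The attack needs part of the gradient to depend on many shadowing variables.

**Assumption 1** (Gradient Spread). From each broadcast, the server can compute orthogonal projections $\boldsymbol\Pi_{v,t}$ with $\boldsymbol\Pi_{v,t}\mathbf b_{v,t}=\mathbf 0$. There are $r\ge1$ and $\kappa\in(0,1]$ such that, with probability at least $1-\alpha$, for all $t\le T$,
$$0<r\|\boldsymbol\Pi_{U,t}\mathbf A_{U,t}\|^2\le\|\boldsymbol\Pi_{U,t}\mathbf A_{U,t}\|_F^2,\qquad \|\boldsymbol\Pi_{U,t}\mathbf g_t\|^2\ge\kappa\|\mathbf g_t\|^2.\tag{3}$$

For example, suppose that each link passes over a cell that no other link of the same site uses, and that the corresponding $J$ entries of $\mathbf A$ have nonzero magnitudes within a factor $\chi$ of each other. Keep these cells and project out the remaining component of $\mathbf b$. The resulting stable rank is at least $J/\chi^2-1$, and $\kappa$ bounds the share of the gradient energy that is kept. The peak near the user studied in [1] is discarded by this projection and affects only $\kappa$.

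We say that *shadowing drives the gradient* if $\mathbf b=\mathbf 0$ and $\mathbf A$ has stable rank at least $r$ in every round. Then $\kappa=1$ and $\alpha=0$. For instance, let the broadcasts predict the means and let $\gamma_0-\gamma_1$ be a nonzero constant. Let each link graze an obstacle of its own, so that $z_m=h_m$ there, and clear all other cells by $\ln(MJ)$. Then $S\in[\frac12(1-\frac1J),\frac12]$, and the weights $\psi(h_m-z_m)$ of the cleared cells form a matrix of Frobenius norm at most $(MJ)^{-1/2}$. Hence $r=(1-o(1))J$.

### B. An Adversary Localization Strategy

Put
$$\lambda=\frac{\kappa}{1+\mu},\qquad q=1-\lambda,\qquad \ell=1+\sqrt{2\ln(6KTr)}.$$

**Algorithm 1** (Filter and Match). For each site $v$, start from $\mathbf w_0=\mathbf 0$ and do the following for $t=1,\dots,T$.

1. Let $\nu=\|\boldsymbol\Pi_{v,t}\mathbf A_{v,t}\|_F$. If this matrix is zero or has stable rank below $r$, set $\mathbf w_t=\mathbf w_{t-1}$ and skip the round.
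2. Normalize and filter:
$$\mathbf B_t=\frac{\sqrt r}{\nu}\boldsymbol\Pi_{v,t}\mathbf A_{v,t},\qquad \mathbf Y_t=\frac{\boldsymbol\Pi_{v,t}\tilde{\mathbf g}_t}{\min\{\nu,C\sqrt\kappa\}},\qquad \mathbf w_t=q\mathbf w_{t-1}+\lambda\mathbf B_t^{\mathsf T}\mathbf Y_t .$$
3. Record $\big|\|\mathbf B_t\boldsymbol\zeta_v\|-\sqrt r\big|$. Also record $|\langle\mathbf w,\boldsymbol\zeta_v\rangle|/\|\mathbf w\|$ for $\mathbf w=\mathbf w_t$ and for $\mathbf w=\mathbf B_t^{\mathsf T}\mathbf B_t\mathbf w_{t-1}$, with $0/0=0$.

The score of a site is its largest recorded value, or zero if there is none. Name the site with the highest score. As the position estimate, output that site if its score exceeds $\ell$, and the prior mean otherwise.

The algorithm needs no knowledge of the noise law beyond $\mu$.

**Theorem 1** (Limit of All Admissible Mechanisms). *There is an absolute constant $c_0$ with the following property. Let $\Delta=\ln(KTr)/(\kappa\varrho^4r)$. For every admissible mechanism under which Assumption 1 holds, Algorithm 1 achieves*
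$$P_{\rm e}\le\Big(1-\frac{\kappa}{1+\mu}\Big)^T+\alpha+c_0\Delta,$$
$$\mathrm{MSE}\le\Big(1-\frac{\kappa}{1+\mu}\Big)^T\mathrm{MSE}_0+(\alpha+c_0\Delta)L_0^2 .$$

*Proof.* See Appendix A. ∎

The correction $\Delta$ does not depend on $\mu$. Thus the theorem applies even when $\mu\gg r$, where a single upload can be almost uninformative.

The idea is that unbiased uploads push $\mathbf w_t$ steadily toward $\boldsymbol\xi_U$. To cancel this drift on the runs where it stays hidden, the user must move the mean of the upload onto rare events where it is exposed. The variance budget limits how rare those events can be. Symmetric noise cannot move the mean in this way, and it fails much sooner.

**Theorem 2** (Limit of Symmetric Noise). *If the mechanism in Theorem 1 is symmetric, Algorithm 1 achieves*
$$P_{\rm e}\le\frac3T+\alpha+c_0\Delta\Big(1+\frac{1+\mu}{T}\Big).$$

*Proof.* See Appendix B. ∎

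In particular, if $T\ge12$ and $\alpha+c_0\Delta\le1/8$, symmetric noise can keep $P_{\rm e}\ge1/2$ only when
$$1+\mu\ge\frac{T}{8c_0\Delta}.\tag{4}$$

### C. Leakage in Terms of Differential Privacy

Fix the broadcasts. A mechanism is *$(\epsilon,\delta)$-location private* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, whenever $P$ and $P'$ are the laws of the $T$ uploads at two different sites, with any measurement vectors. User-level local DP implies this property.

For $D\in(0,1)$, define
$$\Phi_T(D)=\min\Big\{1,\ \frac1D\prod_{t=0}^{T-1}\frac{\mu}{\mu+\max\{D,D_t\}}\Big\},\qquad D_t=\frac{\mu}{\mu+t}.\tag{5}$$
The next result uses neither the survey, nor the Gaussian model, nor Assumption 1.

**Theorem 3** (Lower Bound on $\delta$). *Suppose that one broadcast is repeated $T$ times and that $\mathbf A_{v,1}$ has rank $d\ge2$ for some site $v$. Every admissible $(\epsilon,\delta)$-location private mechanism satisfies, for all $D\in(0,1)$,*
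$$\delta\ge1-\Phi_T(D)-\tfrac T2e^{\epsilon}D^{(d-1)/2}.\tag{6}$$
*Consequently, $\delta\ge1-q_0^T-O\big((\epsilon+\ln(Td))/d\big)$, uniformly in $\mu$.*

*Proof.* See Appendix C. ∎

A DP guarantee that holds for all broadcast sequences must cover a repeated broadcast, so it is subject to (6).

## IV. Attaining the Limit via Random Silence

### A. Optimality of Random Silence

Consider the mechanism that independently in each round uploads
$$\tilde{\mathbf g}_t=\begin{cases}\mathbf 0,&\text{with probability }q_0,\\(1+\mu)\bar{\mathbf g}_t,&\text{with probability }1-q_0.\end{cases}$$
It satisfies (2) with equality.

With probability $q_0^T$, independently of the input, the user is silent in every round. On that event, the transcript and the survey are independent of $U$. Hence the mechanism is $(0,1-q_0^T)$-location private, and every adversary has $\mathrm{MSE}\ge q_0^T\mathrm{MSE}_0$. Under a uniform prior, every adversary also has $P_{\rm e}\ge q_0^T(1-1/K)$. Combining this with Theorem 1 gives the following.

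**Corollary 1** (Optimal Localization Error). *If Assumption 1 holds with $\kappa=1$ under every admissible mechanism, then*
$$0\le\ \sup_{\text{mechanisms}}\ \inf_{\text{adversaries}}\mathrm{MSE}\ -\Big(\frac{\mu}{1+\mu}\Big)^T\mathrm{MSE}_0\ \le(\alpha+c_0\Delta)L_0^2 .$$

For $\kappa<1$, Theorem 1 says that no mechanism beats silence with budget $(1+\mu)/\kappa-1$, up to the same correction. In the setting of Theorem 3 with $\ln T=o(d)$, allowing any $\epsilon=o(d)$ improves on the $\delta$ that silence achieves at $\epsilon=0$ by only $o(1)$.

Under a uniform prior with $K\ge4$, silence keeps $P_{\rm e}\ge1/2$ with $\mu=3T$. By (4), symmetric noise needs a budget that is $\Omega(1/\Delta)$ times larger.

Raising the budget has a limited benefit. For $N$ users, the step size condition of [1, Corollary 1] implies $\eta_h<1/(LB^2(1+\mu/N))$, where $L$ and $B$ are the smoothness and dissimilarity constants of that paper. By Theorem 1, keeping $P_{\rm e}\ge P+\alpha+c_0\Delta$ requires $T\le(1+\mu)\ln(1/P)/\kappa$. Together these give
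$$T\eta_h\le\frac{N\ln(1/P)}{\kappa LB^2}$$
for every $\mu$ and every admissible noise law.

### B. The Exact Gain over Silence

Silence can be improved when the number of sites is exponential in the dimension. We determine the gain for an idealized instance of (1), in which the sites differ only through their shadowing.

**Theorem 4** (Exact Limit for a Common Jacobian). *Let $U$ be uniform, $C=\infty$, $\mathbf b_{v,t}=\mathbf 0$, and $\mathbf A_{v,t}=\mathbf A$ for one matrix with $J$ orthonormal columns. Fix $\mu,T,\varrho$, and let $J\to\infty$ with $(\ln K)/J\to R$, where*
$$D=1-\frac{1-e^{-2R}}{\varrho^2}\in(0,1).$$
*Then, over admissible mechanisms,*
$$\sup_{\text{mechanisms}}\ \inf_{\text{adversaries}}P_{\rm e}\ \longrightarrow\ \Phi_T(D).$$
*If $T<\mu(1/D-1)$, the limit is 1 and is attained by Gaussian noise.*

*Proof.* See Appendix D. ∎

The optimal mechanism has two phases. It adds Gaussian noise until the server knows $\boldsymbol\xi_U$ with relative squared error just above $D$, the level at which identification becomes possible. It then applies random silence to the part that the server does not yet know. For $T/\mu\to\tau$ and $\mu\to\infty$, formula (5) becomes
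$$\Phi_T(D)\to\exp\big(-\max\{0,(1+\tau)D-1\}\big).$$

This instance satisfies Assumption 1 with $r=J$, $\kappa=1$ and $\alpha=0$. For small $R$, we have $1-D\sim2R/\varrho^2$ and $\Phi_T(D)\ge q_0^T/D$. Therefore, for fixed $\varrho$, a correction of order $(\ln K)/r$ is necessary in Theorem 1. The last statement of Theorem 4 shows that the time scale $\mu(\ln K)/r$ in Theorem 2 is also attained.

The same instance shows that Theorem 1 needs the survey. If $\varrho=0$, even the noise-free gradients reveal nothing about $U$.

## V. Numerical Results

We evaluate the formulas at the largest budget used for the map construction experiment of [1], namely $\mu=50$, with $T=200$ rounds and $J=200$ links. No simulation is involved.

Table I evaluates (6) for a repeated broadcast, assuming that the 200 columns of $\mathbf A$ are linearly independent. For comparison, random silence has $\delta=0.981$ at $\epsilon=0$.

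**Table I.** Lower bounds on $\delta$ for every admissible mechanism.

| $\epsilon$ | 1 | 10 | 100 |
|---|---|---|---|
| Choice of $D$ | 0.88 | 0.81 | 1/3 |
| $\delta$ is at least | 0.96 | 0.94 | 0.47 |

For a user uniform on a 300 m square, guessing the center already gives a root mean squared error of $300/\sqrt6\approx122$ m. An error of 180 m is therefore specific to the WCL adversary. The leading term in Corollary 1 gives $122\,(50/51)^{100}\approx17$ m.

This last figure is a limit for large $r$ with $\kappa=1$. Our constant $c_0$ is large, and Theorems 1 and 2 give no numerical guarantee at $J=200$. Table I involves no asymptotics.

## VI. Conclusion

This paper bounded the location privacy available from conditionally zero-mean gradient noise. When the server has a correlated survey and shadowing drives the gradient in many directions, the best design preserves, to leading order, a fraction $(\mu/(1+\mu))^T$ of the prior MSE. Random silence attains this fraction, while Gaussian noise of any geometry needs a far larger budget.

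Silence exposes the gradient whenever the user speaks, so its optimality is mainly a limitation of the framework. Under our assumptions, protection over $T\gg\mu$ rounds requires leaving that framework, for example through biased or reused noise, or by hiding individual uploads from the server.

## Appendix A: Proof of Theorem 1

Put $\eta=4\ell/(\varrho^2\sqrt r)$. Since $K\ge2$, we have $1/r\le\eta^2/\kappa\le c'\Delta$ for an absolute constant $c'$. Take $c_0=400c'$. If $\eta^2>\kappa/400$, then $c_0\Delta>1$ and Theorems 1 and 2 are trivial. We therefore assume $\eta^2\le\kappa/400$.

**Reduction to a survival probability.** Unless stated otherwise, the quantities of Algorithm 1 refer to the true site. Let $\mathbf e=\boldsymbol\xi_U/\sqrt r$ and $\mathbf x_t=\mathbf B_t\mathbf e$. Call a vector $\mathbf w$ *blind* if $|\langle\mathbf w,\mathbf e\rangle|\le\eta\|\mathbf w\|$.

Let $H_0$ be the sure event. Let $H_t^-$ be the event that $H_{t-1}$ occurs and that

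- condition (3) holds in round $t$;
- $\big|\|\mathbf x_t\|-1\big|\le\eta$;
- $\mathbf B_t^{\mathsf T}\mathbf B_t\mathbf w_{t-1}$ is blind.

Let $H_t$ be the event that $H_t^-$ occurs and $\mathbf w_t$ is blind. Note that $H_t^-$ is determined by $\mathcal F_t$.

A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\mathbb P\{|F-\mathbb EF|>s\}\le2e^{-s^2/2}$ [14]. If $F\ge0$, it follows that
$$\mathbb P\big\{|F-\sqrt{\mathbb EF^2}|>\ell\big\}\le\frac1{3KTr}.\tag{7}$$
The same bound holds for the probability that a standard normal variable exceeds $\ell$ in magnitude.

Condition on $U$, $\boldsymbol\xi_U$ and the transcript. This fixes all $\mathbf B_t$ and $\mathbf w_t$ at all sites, while $\boldsymbol\xi'_U$ and the $\boldsymbol\zeta_v$ with $v\ne U$ remain standard Gaussian. In every round that is not skipped, $\|\mathbf B_t\|\le1$ and $\|\mathbf B_t\|_F^2=r$. A union bound over at most $3KT$ statistics shows that, outside an event of probability at most $1/r$:

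- every wrong site has score at most $\ell$;
- each tested vector at the true site satisfies $|\langle\mathbf w,\boldsymbol\zeta_U-\varrho\boldsymbol\xi_U\rangle|\le\ell\|\mathbf w\|$;
- each $\|\mathbf B_t\boldsymbol\zeta_U\|$ is within $\ell$ of $\sqrt{r(\varrho^2\|\mathbf x_t\|^2+1-\varrho^2)}$.

In that case, a tested vector that is not blind gives a score above $\varrho\eta\sqrt r-\ell\ge\ell$. Moreover, for $a\ge0$,
$$\Big|\sqrt{\varrho^2a^2+1-\varrho^2}-1\Big|\ge\varrho^2|a-1|/2 .$$
Thus $|\|\mathbf x_t\|-1|>\eta$ also gives a score above $\varrho^2\eta\sqrt r/2-\ell=\ell$.

Outside an event of probability $\alpha+1/r$, we conclude the following. If $H_T$ fails, both outputs of Algorithm 1 are correct. If $H_T$ occurs, the position estimate is either correct or the prior mean. It therefore suffices to prove, conditionally on any $(U,\boldsymbol\xi_U)$, that
$$\mathbb P(H_T)\le q^T+21\eta^2/\kappa.\tag{8}$$

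**Moments in one round.** Condition on $\mathcal F_t$, assume $H_t^-$, and drop the index $t$ from $\mathbf B,\mathbf x,\mathbf Y,\mathbf g$. Put
$$a=\|\mathbf x\|,\qquad \phi=\frac{\min\{\nu a,C\sqrt\kappa\}}{\min\{\nu,C\sqrt\kappa\}}.$$
Then $\phi$ lies between 1 and $a$, and $|a-1|\le\eta\le0.05$.

Since $\boldsymbol\Pi\mathbf g=\nu\mathbf x$, condition (3) gives
$$\|\boldsymbol\Pi\bar{\mathbf g}\|\ge\min\{\nu a,C\sqrt\kappa\}\ge\sqrt\kappa\,\|\bar{\mathbf g}\|.$$
By (2), it follows that
$$\mathbf f:=\mathbb E\mathbf Y=\frac sa\mathbf x\quad\text{with}\quad\phi\le s\le\frac{\phi}{\sqrt\kappa},\qquad \lambda\,\mathbb E\|\mathbf Y\|^2\le\phi^2.\tag{9}$$

Write $\mathbf u=q\mathbf w_{t-1}$ and $\omega=\|\mathbf u\|$. Both $\mathbf u$ and $\mathbf B^{\mathsf T}\mathbf B\mathbf u$ are blind, so
$$|\langle\mathbf u,\mathbf e\rangle|\le\eta\omega,\qquad|\langle\mathbf B\mathbf u,\mathbf x\rangle|\le\eta\omega.\tag{10}$$
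The filter update gives
$$\langle\mathbf w_t,\mathbf e\rangle=\langle\mathbf u,\mathbf e\rangle+\lambda\langle\mathbf Y,\mathbf x\rangle,\qquad\|\mathbf w_t\|^2\le\omega^2+2\lambda\langle\mathbf B\mathbf u,\mathbf Y\rangle+\lambda^2\|\mathbf Y\|^2.\tag{11}$$

**A contracting potential.** Define
$$V_t=1-2\langle\mathbf w_t,\mathbf e\rangle+\tfrac12\|\mathbf w_t\|^2 .$$
If $\mathbf w_t$ is blind, then $V_t\ge1-2\eta^2$. By (11),
$$V_t\le c-2\lambda\langle\mathbf Y,\mathbf z\rangle+\tfrac12\lambda^2\|\mathbf Y\|^2,$$
where $c=1-2\langle\mathbf u,\mathbf e\rangle+\omega^2/2$ and $\mathbf z=\mathbf x-\frac12\mathbf B\mathbf u$.

We first replace this quadratic by a nonnegative one, so that runs on which the user is exposed can be discarded. By (10), $\|\mathbf z\|^2\le a^2+\eta\omega+\omega^2/4$. As $a^2\ge0.9$,
$$\frac{\|\mathbf z\|^2}{a^2}-c\le\frac{28}9\eta\omega-\frac29\omega^2\le\frac{98}9\eta^2 .$$
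Since $c\ge1-2\eta^2\ge0.995$, we get $\|\mathbf z\|^2\le\Lambda c$ with $\Lambda=a^2(1+11\eta^2)\ge1/2$. Consequently, for every value of $\mathbf Y$,
$$\tilde V:=c-2\lambda\langle\mathbf Y,\mathbf z\rangle+\Lambda\lambda^2\|\mathbf Y\|^2\ge\max\{V_t,0\}.$$

Next,
$$c=qV_{t-1}+\lambda-\tfrac12q\lambda\|\mathbf w_{t-1}\|^2\le qV_{t-1}+\lambda(1-\omega^2/2),$$
and (9) and (10) give $\langle\mathbf f,\mathbf z\rangle\ge\phi a-s\eta\omega/(2a)$. Hence
$$\mathbb E\tilde V\le qV_{t-1}+\lambda\Big[(1-\phi a)^2+11\eta^2\phi^2a^2+\Big(\frac{s\eta\omega}a-\frac{\omega^2}2\Big)\Big].$$
The three terms in the bracket are at most $4.3\eta^2$, $13.4\eta^2$ and $s^2\eta^2/(2a^2)\le0.6\eta^2/\kappa$, respectively.

Since $V_t1_{H_t}\le\tilde V1_{H_t^-}$ and $V_{t-1}\ge0$ on $H_{t-1}$, averaging over the history gives
$$\mathbb E\{V_t1_{H_t}\}\le q\,\mathbb E\{V_{t-1}1_{H_{t-1}}\}+19\lambda\eta^2/\kappa .$$
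Starting from $V_0=1$, we obtain
$$(1-2\eta^2)\mathbb P(H_T)\le\mathbb E\{V_T1_{H_T}\}\le q^T+19\eta^2/\kappa,$$
which implies (8). ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A, which gives $P_{\rm e}\le\mathbb P(H_T)+\alpha+1/r$. Define
$$W(\mathbf w)=192\eta^2+3\lambda-2\langle\mathbf w,\mathbf e\rangle+\tfrac18\|\mathbf w\|^2 .$$
Since $2\eta\|\mathbf w\|\le64\eta^2+\|\mathbf w\|^2/64$, every blind $\mathbf w$ satisfies
$$128\eta^2+3\lambda+\tfrac7{64}\|\mathbf w\|^2\le W(\mathbf w)\le256\eta^2+3\lambda+\tfrac9{64}\|\mathbf w\|^2.\tag{12}$$

Condition on $\mathcal F_t$, assume $H_t^-$, and write $\mathbf w=\mathbf w_{t-1}$. By symmetry, $\mathbf Y^+=\mathbf Y$ and $\mathbf Y^-=2\mathbf f-\mathbf Y$ have the same law. Let $\mathbf w^\pm$ be the corresponding filter states, and put
$$Q=\tfrac12\big(\|\mathbf Y^+\|^2+\|\mathbf Y^-\|^2\big),\qquad \bar W=\tfrac12\sum_\pm W(\mathbf w^\pm)\,1\{\mathbf w^\pm\text{ is blind}\}.$$
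We claim that
$$\bar W\le W(\mathbf w)-\tfrac32\lambda+\tfrac{27}{64}\lambda^2Q.\tag{13}$$

*Neither state is blind.* Then $\bar W=0$, and (13) follows from (12).

*Exactly one state is blind.* Its squared norm is at most $\frac32\|\mathbf w\|^2+6\lambda^2Q$. The upper bound in (12) gives
$$\bar W\le128\eta^2+\tfrac32\lambda+\tfrac{27}{256}\|\mathbf w\|^2+\tfrac{27}{64}\lambda^2Q .$$
The lower bound in (12) then gives (13).

*Both states are blind.* The average of $\mathbf Y^+$ and $\mathbf Y^-$ is $\mathbf f$. Using (9)–(11) and $1-q^2\ge\lambda$, we get
$$\bar W\le W(\mathbf w)+\lambda\Big[\Big(2+\frac s{4a}\Big)\eta\|\mathbf w\|-\frac{\|\mathbf w\|^2}8-2\phi a\Big]+\frac{\lambda^2Q}8 .$$
The first two terms in the bracket sum to at most $2(2+s/(4a))^2\eta^2\le11\eta^2/\kappa<0.03$. Also $2\phi a\ge1.8$. This proves (13).

By (9), $\frac{27}{64}\lambda^2\mathbb EQ\le\frac{27}{64}(1.05)^2\lambda<\lambda/2$. The conditional mean of $\bar W$ equals that of $W(\mathbf w_t)1_{H_t}$. Therefore
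$$\mathbb E\{W(\mathbf w_t)1_{H_t}\}\le\mathbb E\{W(\mathbf w_{t-1})1_{H_{t-1}}\}-\lambda\,\mathbb P(H_t^-).$$
Summing over $t$ and using $H_T\subseteq H_t^-$ gives $\lambda T\,\mathbb P(H_T)\le192\eta^2+3\lambda$. Thus
$$\mathbb P(H_T)\le\frac3T+\frac{192\eta^2}{\kappa}\cdot\frac{1+\mu}T,$$
and the theorem follows. ∎

## Appendix C: Proof of Theorem 3

Let $t_0=\lceil\mu(1/D-1)\rceil$, so that $D_{t_0}\le D<D_{t_0-1}$. Since $D_{t+1}/D_t=\mu/(\mu+D_t)$, we have $\Phi_T(D)=1$ for $T<t_0$, and
$$\Phi_T(D)=\frac{D_{t_0}}D\Big(\frac\mu{\mu+D}\Big)^{T-t_0}\qquad\text{for }T\ge t_0.\tag{14}$$

The next lemma extends the one-round rescaling argument of [9] to adaptive rounds.

**Lemma 1** (Tracking a Fixed Gradient). *Let $\mathbf Y_1,\dots,\mathbf Y_T$ have conditional mean $\mathbf x\neq\mathbf 0$ and conditional total variance at most $\mu\|\mathbf x\|^2$ given the past. There are at most $T$ linear combinations $\hat{\mathbf x}_t$, with coefficients depending only on $\mu$ and $D$, such that with probability at least $1-\Phi_T(D)$ one of them has cosine greater than $\sqrt{1-D}$ with $\mathbf x$.*

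*Proof.* We may assume $T\ge t_0$. With $\beta=D/(\mu+D)$, set
$$\hat{\mathbf x}_{t_0}=\frac{\mathbf Y_1+\dots+\mathbf Y_{t_0}}{\mu+t_0},\qquad\hat{\mathbf x}_t=(1-\beta)\hat{\mathbf x}_{t-1}+\beta\mathbf Y_t\quad(t>t_0).$$
Let $E_t=\|\hat{\mathbf x}_t-\mathbf x\|^2/\|\mathbf x\|^2$. The noise terms are orthogonal, so
$$\mathbb EE_{t_0}\le\frac{\mu^2+t_0\mu}{(\mu+t_0)^2}=D_{t_0}.$$
If $E_{t-1}\ge D$, the conditional mean of $E_t$ is at most
$$(1-\beta)^2E_{t-1}+\beta^2\mu\le\frac\mu{\mu+D}E_{t-1}.$$
Let $G$ be the event that $E_t\ge D$ for all $t_0\le t\le T$. Induction and (14) give
$$D\,\mathbb P(G)\le\mathbb E\{E_T1_G\}\le D\,\Phi_T(D).$$
Finally, $E_t<D$ implies that the cosine exceeds $\sqrt{1-D}$. ∎

We also need a bound on spherical caps. A uniform direction in $\mathbb R^d$ has cosine at least $\sqrt{1-D}$ with a fixed vector with probability
$$\frac{\int_0^{\arcsin\sqrt D}\sin^{d-2}\theta\,d\theta}{2\int_0^{\pi/2}\sin^{d-2}\theta\,d\theta}\le\tfrac12D^{(d-1)/2}.\tag{15}$$
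To see this, substitute $\sin\theta=\sqrt D\sin\theta'$ in the numerator and note that $d\theta\le\sqrt D\,d\theta'$.

Now let $\mathbf x$ be a unit vector in the range of $\mathbf A_{v,1}$. By (1), some measurement vector at site $v$ has gradient $\mathbf x$ in every round, and clipping only rescales it. Project the uploads onto this range and apply Lemma 1. The event $E_{\mathbf x}$ that some $\hat{\mathbf x}_t$ has cosine above $\sqrt{1-D}$ with $\mathbf x$ then has probability at least $1-\Phi_T(D)$.

Let $P'$ be the law of the uploads for one fixed input at another site. Privacy gives
$$1-\Phi_T(D)\le e^\epsilon P'(E_{\mathbf x})+\delta .$$
Averaging over a uniform $\mathbf x$ and using (15) proves (6).

For the last claim, concavity gives $1+D/\mu\ge(1+1/\mu)^D$ and $y^D\le Dy+1-D$. Hence
$$\Phi_T(D)\le\frac{q_0^{DT}}D\le q_0^T+\frac1D-1 .$$
Choose $D=(Tde^\epsilon)^{-2/(d-1)}$, so that the last term in (6) equals $1/(2d)$. If $\epsilon+\ln(Td)\le d$, then $1/D-1=O((\epsilon+\ln(Td))/d)$. Otherwise the claim is trivial. ∎

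## Appendix D: Proof of Theorem 4

Identify the range of $\mathbf A$ with $\mathbb R^J$, so that the gradient is $\mathbf X=\boldsymbol\xi_U$ in every round. By (5), $\Phi_T$ is jointly continuous in $D$ and $\mu$.

**Converse.** Fix $D'\in(0,D)$ and a number $c$ with $\varrho\sqrt{1-D}<c<\varrho\sqrt{1-D'}$. The adversary projects the uploads onto the range of $\mathbf A$ and forms the vectors of Lemma 1 for $D'$. It names the site whose survey vector has the largest cosine with any of them.

With probability at least $1-\Phi_T(D')$, some $\hat{\mathbf x}_t$ has cosine above $\sqrt{1-D'}$ with $\mathbf X$. The vector $\boldsymbol\xi'_U$ is independent of $\hat{\mathbf x}_t$, and both $\|\mathbf X\|/\sqrt J$ and $\|\boldsymbol\zeta_U\|/\sqrt J$ tend to 1 in probability. Thus the cosine of this $\hat{\mathbf x}_t$ with $\boldsymbol\zeta_U$ exceeds $c$, except with probability $o(1)$, uniformly over mechanisms.

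By (15), some wrong site reaches cosine $c$ with probability at most $KT(1-c^2)^{(J-1)/2}$. This tends to zero because $1-c^2<e^{-2R}$. Hence $P_{\rm e}\le\Phi_T(D')+o(1)$. Let $D'\uparrow D$.

**Construction.** Fix $D'\in(D,1)$ and $\mu'\in(0,\mu)$. From here on, $D_t$, $t_0$ and $\beta$ are computed from $(\mu',D')$, and $\Phi'$ is the corresponding value of (5).

The user draws a standard Brownian motion $\mathbf W$ in $\mathbb R^J$ and sets
$$\mathbf Z(s)=s\mathbf X+\mathbf W(s),\qquad\hat{\mathbf X}(s)=\frac{\mathbf Z(s)}{1+s}.$$
Then $\mathbf X-\hat{\mathbf X}(s)\sim\mathcal N(\mathbf 0,\mathbf I/(1+s))$. Let $s_0=(t_0-1)/\mu'$ and $s_1=1/D'-1>s_0$, and write $\hat{\mathbf X}_i=\hat{\mathbf X}(s_i)$.

The uploads are as follows. Means and variances are conditional on $\mathbf X$ and on the randomness used in earlier rounds.

1. *Rounds $t<t_0$.* Upload $\mu'[\mathbf Z(t/\mu')-\mathbf Z((t-1)/\mu')]$. This is $\mathbf X$ plus Gaussian noise of total variance $\mu'J$.

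2. *Round $t_0$.* With probability $\pi=D_{t_0}/D'$, set $\mathbf X^*=\hat{\mathbf X}_1$. Otherwise *disclose* by setting $\mathbf X^*=\mathbf X$. Upload $\hat{\mathbf X}_0+(\mathbf X^*-\hat{\mathbf X}_0)/k$, where $k=1-D_{t_0}/D_{t_0-1}$.

3. *Rounds $t>t_0$.* After a disclosure, upload $\mathbf X$. Otherwise, upload $\hat{\mathbf X}_1$ with probability $1-\beta$, and with probability $\beta$ disclose by uploading $\hat{\mathbf X}_1+(\mathbf X-\hat{\mathbf X}_1)/\beta$.

Step 3 applies name-and-shame to a residual, an idea used in [10]. It is unbiased, and its variance is at most $\|\mathbf X-\hat{\mathbf X}_1\|^2\mu'/D'=(\mu'+o_P(1))J$.

To check step 2, put $k_1=1-D'/D_{t_0-1}$. Then $k=\pi k_1+1-\pi$, and
$$\hat{\mathbf X}_1-\hat{\mathbf X}_0=k_1(\mathbf X-\hat{\mathbf X}_0)+\mathcal N\big(\mathbf 0,\,k_1(1-k_1)D_{t_0-1}\mathbf I\big).$$
Thus $\mathbf X^*-\hat{\mathbf X}_0$ has mean $k(\mathbf X-\hat{\mathbf X}_0)$, and the upload is unbiased. Since $\|\mathbf X-\hat{\mathbf X}_0\|^2/J\to D_{t_0-1}$ in probability, the second moment of $\mathbf X^*-\hat{\mathbf X}_0$ is $(kD_{t_0-1}+o_P(1))J$. The variance of the upload, divided by $J$, therefore tends to $D_{t_0-1}(1/k-1)=\mu'$.

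If the variance in some round would exceed $\mu\|\mathbf X\|^2$, the user instead uploads $\mathbf X$ from that round on. This makes the mechanism admissible. Since $\mu'<\mu$, the modification occurs with probability $o(1)$, so it suffices to analyze the unmodified scheme.

**Error probability.** By (14), no disclosure occurs with probability $\Phi'$. This event is independent of $U$, the survey and $\mathbf Z$. On it, the uploads are functions of the path of $\mathbf Z$ on $[0,s_1]$, for which $\mathbf Z(s_1)$ is a sufficient statistic.

It remains to show that $\mathbf Z(s_1)$ and the survey do not identify $U$. We use the standard change-of-measure argument; the threshold is the identification capacity of [15]. Given $U=v$, the coordinate pairs of $(\mathbf Z(s_1),\boldsymbol\zeta_v)$ are independent Gaussian pairs with squared correlation $\varrho^2(1-D')$. The other survey vectors are independent of them.

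Let $\mathcal L_v$ be the likelihood ratio of this law to the law under which $\mathbf Z(s_1)$ is independent of the whole survey. By the law of large numbers,
$$\frac1J\ln\mathcal L_U\to R':=-\tfrac12\ln\big(1-\varrho^2(1-D')\big)<R$$
in probability. For $R''\in(R',R)$, every estimator $\hat U$ satisfies
$$\mathbb P\{\hat U=U\}\le\mathbb P\{\mathcal L_U>e^{JR''}\}+\frac{e^{JR''}}K\to0 .$$
Thus every adversary has $P_{\rm e}\ge\Phi'-o(1)$. Letting $D'\downarrow D$ and $\mu'\uparrow\mu$ gives the claimed limit.

If $T<\mu(1/D-1)$, then $T<t_0$ for $(\mu',D')$ close enough to $(\mu,D)$, and only the Gaussian step is used. ∎

## References

[1] J. Tian, W. Chen, J. Chen, and P.-Y. Kam, "Geometry-aligned differential privacy for location-safe federated radio map construction," arXiv:2512.08263, 2025.

[2] J. Tian, W. Chen, and J. Chen, "Differential privacy in federated learning for collaborative radio map construction and environment sensing," in *Proc. IEEE ICC Workshops*, 2024.

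[3] J. Tian, H. Wang, M. Jia, Y. Wang, J. Chen, and P.-Y. Kam, "Privacy-preserving federated radio map learning for wireless digital twins via adaptive noise allocation," arXiv:2605.15560, 2026.

[4] R. Shokri, G. Theodorakopoulos, C. Troncoso, J.-P. Hubaux, and J.-Y. Le Boudec, "Protecting location privacy: Optimal strategy against localization attacks," in *Proc. ACM CCS*, 2012.

[5] P. Bahl and V. N. Padmanabhan, "RADAR: An in-building RF-based user location and tracking system," in *Proc. IEEE INFOCOM*, 2000.

[6] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[7] H. Asi, V. Feldman, and K. Talwar, "Optimal algorithms for mean estimation under local differential privacy," in *Proc. ICML*, 2022.

[8] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," in *Proc. ITCS*, 2024.

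[9] M. Safaryan, E. Shulgin, and P. Richtárik, "Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor," arXiv:2002.08958, 2020.

[10] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman, "A bias-accuracy-privacy trilemma for statistical estimation," arXiv:2301.13334, 2023.

[11] S. Oya, C. Troncoso, and F. Pérez-González, "Back to the drawing board: Revisiting the design of optimal location privacy-preserving mechanisms," in *Proc. ACM CCS*, 2017.

[12] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. IEEE FOCS*, 2015.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013, Theorems 3.20 and 5.6.

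[15] F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, "On the capacity of a biometrical identification system," in *Proc. IEEE ISIT*, 2003.
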